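# Tyler's M-estimator Through Arithmetic and Harmonic Means

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tyler's M-estimator is usually computed by a fixed-point iteration. Cederberg (2026) proved a deterministic global $O(1/k)$ rate for this iteration using the convex-concave procedure, relative smoothness, and Riemannian geometry. We give an elementary proof of his theorem with a smaller constant. In coordinates where the solution is the identity, the objective gap is at most a fixed multiple of the amount by which the next step lowers the trace. The rate then follows from a telescoping sum. The only tools are $\log t\le t-1$ and the Cauchy–Schwarz inequality. The same coordinates give a short proof of his linear rate for the regularized iteration, with a contraction factor that has no explicit dependence on the dimension.

## 1 INTRODUCTION

For heavy-tailed data the sample covariance is unreliable, and the population covariance may not exist. In an elliptical model one can still estimate the shape matrix, which describes the contours of the distribution up to scale. The estimator of Tyler (1987) assigns to nonzero samples $x_1,\dots,x_m\in\mathbf R^n$ a positive definite solution of

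$$\Sigma^\star=\frac nm\sum_{i=1}^m\frac{x_ix_i^T}{x_i^T(\Sigma^\star)^{-1}x_i}.\tag{1}$$

It is computed by iterating the right-hand side. The main theorem of Cederberg (2026) bounds the likelihood gap after $k$ iterations by an explicit constant divided by $k+2$.

We prove that theorem, under the same hypotheses and including its constant, by following the trace of the iterates. After a linear change of coordinates, the trace of one iterate is a sum of arithmetic means, and the trace of the next is the sum of the corresponding harmonic means. The difference between these means also controls the likelihood gap. The gaps are therefore summable, and since they decrease, they are $O(1/k)$.

### 1.1 Related work and outline

**Tyler's M-estimator.** Kent and Tyler (1988) proved convergence of the iteration without a rate. Franks and Moitra (2020) and Lau and Ramachandran (2025) proved linear convergence with high probability for sufficiently many elliptical samples. Lerman and Zhang (2026) and Holmes (2026) study the critical case in which the limit is singular.

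To our knowledge, the only earlier proof of Cederberg's theorem is his own. It views the iteration as a convex-concave procedure and has five ingredients:

1. Relative smoothness, obtained by comparing Hessians (his Lemma 2).
2. A comparison between the Kullback–Leibler divergence and the geodesic distance (his Lemmas 1 and 4).
3. Geodesic convexity of the objective, quoted from the literature.
4. Upper and lower eigenvalue bounds on the iterates (his Lemma 3).
5. A nonlinear recursion for the gap, solved by cases.

Our proof keeps only the lower bound in item 4 and the fact that the objective decreases. Each is proved below in a few lines.

**Borrowed ideas.** Normalizing the solution to the identity and tracking extreme eigenvalues is classical (Kent and Tyler, 1988, 1991), and Cederberg does so too. The descent property is well known (Wiesel and Zhang, 2015), and a proof close to ours appears in Holmes (2026, Lemma 2.2). Combining descent with a telescoping sum is a standard route to a $1/k$ rate, taken for Sinkhorn's algorithm by Léger (2021). The step we have not seen elsewhere is the bound on the gap by the decrease of the trace (Lemma 1).

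For the regularized iteration we retain Cederberg's overall plan, which draws on Nesterov (2013) and Mairal (2013). One compares the next iterate with a trial point closer to the solution and absorbs the error into the penalty. We use a different trial point, which reduces the estimate to a scalar inequality.

**Outline.** §2 states the known rates and the inequalities we use. §3 introduces the change of coordinates. The main proof is in §4.1, the regularized iteration is treated in §4.2, and §5 concludes. No proof depends on a cited result.

## 2 BACKGROUND AND PRELIMINARIES

### 2.1 Tyler's M-estimator

**Computation via fixed-point iterations.** For $\alpha\in[0,1)$ and $\Sigma\succ0$, let

$$G_\alpha(\Sigma)=\log\det\Sigma+\frac{(1-\alpha)n}{m}\sum_{i=1}^m\log(x_i^T\Sigma^{-1}x_i)+\alpha\operatorname{Tr}(\Sigma^{-1}),$$

and consider the iteration

$$\Sigma_0=I,\qquad \Sigma_{k+1}=\frac{(1-\alpha)n}{m}\sum_{i=1}^m\frac{x_ix_i^T}{x_i^T\Sigma_k^{-1}x_i}+\alpha I.\tag{2}$$

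The case $\alpha=0$ is Tyler's iteration, and $\alpha>0$ gives the regularized iteration of Ollila and Tyler (2014).

Like Cederberg, we assume that $G_\alpha$ has a minimizer $\Sigma_\alpha^\star$. The gradient vanishes there, which says that $\Sigma_\alpha^\star$ is a fixed point of the update in (2). For $\alpha=0$ we write $G$ and $\Sigma^\star$, and we use the invariance $G(t\Sigma)=G(\Sigma)$, $t>0$, to normalize $\operatorname{Tr}\Sigma^\star=n$. All iterates are positive definite, since either $\alpha>0$ or (1) forces the samples to span $\mathbf R^n$.

**Existing convergence results.** Let $a_0$ and $b_0$ be the largest and smallest eigenvalues of $(\Sigma^\star)^{-1}$. Write $D_{\rm geo}(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|_F$, and let $R$ be any upper bound for $D_{\rm geo}(\Sigma,\Sigma^\star)$ on

$$\mathcal L_0=\{\Sigma\mid b_0\Sigma^\star\preceq\Sigma\preceq a_0\Sigma^\star,\ G(\Sigma)\le G(\Sigma_0)\}.$$

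Theorem 1 of Cederberg (2026) states that, for $\alpha=0$ and $k\ge1$,

$$G(\Sigma_k)-G(\Sigma^\star)\le\frac{4LCR^2}{k+2},\qquad L=2n,\quad C=\frac{a_0-1-\log a_0}{2\log^2a_0},\tag{3}$$

with $C=1/4$ when $a_0=1$. His Theorem 2 states that, for $\alpha\in(0,1)$,

$$G_\alpha(\Sigma_k)-G_\alpha(\Sigma_\alpha^\star)\le\beta^k\big(G_\alpha(\Sigma_0)-G_\alpha(\Sigma_\alpha^\star)\big),\qquad \beta=1-\min\Big\{\frac12,\frac{\alpha}{8\kappa^\star L_\alpha C_\alpha}\Big\}.\tag{4}$$

Here $\kappa^\star$ is the condition number of $\Sigma^\star_\alpha$, $L_\alpha=2n(1-\alpha)$, and $C_\alpha$ is $C$ with $\lambda_{\max}((\Sigma^\star_\alpha)^{-1})$ in place of $a_0$.

### 2.2 Elementary inequalities

Scalar functions act on symmetric matrices through their eigenvalues. Applying $\log t\le t-1$ to each eigenvalue gives

$$\log S\preceq S-I,\qquad \log\det M\le\operatorname{Tr}M-n.\tag{5}$$

These hold for $S\succ0$ and for any $M$ with positive eigenvalues, such as a product of two positive definite matrices. For a unit vector $u$, the Cauchy–Schwarz inequality gives

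$$u^TSu\ge\frac1{u^TS^{-1}u}.\tag{6}$$

## 3 TYLER'S FIXED-POINT ITERATION AS HARMONIC AVERAGING

Let $\alpha=0$, $c=n/m$ and $W=(\Sigma^\star)^{-1/2}$. Define

$$S_k=W\Sigma_kW,\qquad u_i=\frac{Wx_i}{\|Wx_i\|_2},\qquad h_{k,i}=\frac1{u_i^TS_k^{-1}u_i},\qquad H_k=c\sum_i\log h_{k,i}.\tag{7}$$

Then $S_0=(\Sigma^\star)^{-1}$ and $x_i^T\Sigma_k^{-1}x_i=\|Wx_i\|_2^2/h_{k,i}$. Equation (1), iteration (2), and the gap $\Delta_k=G(\Sigma_k)-G(\Sigma^\star)$ become

$$I=c\sum_iu_iu_i^T,\qquad S_{k+1}=c\sum_ih_{k,i}u_iu_i^T,\qquad \Delta_k=\log\det S_k-H_k.\tag{8}$$

The first identity says that $\operatorname{Tr}A=c\sum_iu_i^TAu_i$ for every matrix $A$. Taking $A=S_k$ and $A=\log S_k$ yields

$$\operatorname{Tr}S_k-\operatorname{Tr}S_{k+1}=c\sum_i\big(u_i^TS_ku_i-h_{k,i}\big),\qquad \Delta_k=c\sum_iu_i^T\log(S_k/h_{k,i})\,u_i.\tag{9}$$

To interpret (9), weight the eigenvalues of $S_k$ by the squared coordinates of $u_i$ in an eigenbasis. Their arithmetic mean is $u_i^TS_ku_i$ and their harmonic mean is $h_{k,i}$. Thus the decrease of the trace compares arithmetic with harmonic means, while the gap compares geometric with harmonic means.

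## 4 CONVERGENCE ANALYSIS

### 4.1 Analysis of Tyler's fixed-point iteration

The first lemma shows that a large gap forces a large decrease of the trace.

**Lemma 1.** *For $k\ge0$, we have $b_0\Delta_k\le\operatorname{Tr}S_k-\operatorname{Tr}S_{k+1}$.*

*Proof.* We have $S_0\succeq b_0I$. If $S_k\succeq b_0I$, then every $h_{k,i}\ge b_0$, and so $S_{k+1}\succeq b_0I$ by (8). Hence $h_{k,i}\ge b_0$ for all $k$ and $i$. By (9) and (5),

$$\Delta_k\le c\sum_i\frac{u_i^TS_ku_i-h_{k,i}}{h_{k,i}}\le\frac{\operatorname{Tr}S_k-\operatorname{Tr}S_{k+1}}{b_0},$$

where the last step uses that the numerators are nonnegative by (6). □

The second lemma gives descent and limits how far the trace can fall.

**Lemma 2.** *For $k\ge0$, we have $\Delta_{k+1}\le\Delta_k$ and $\operatorname{Tr}S_k\ge n$.*

*Proof.* Three applications of $\log t\le t-1$, each followed by (8), give

$$\begin{aligned}
\log\det S_{k+1}-\log\det S_k&\le\operatorname{Tr}(S_k^{-1}S_{k+1})-n=cm-n=0,\\
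H_k-H_{k+1}&\le c\sum_i\frac{h_{k,i}}{h_{k+1,i}}-n=\operatorname{Tr}(S_{k+1}^{-1}S_{k+1})-n=0,\\
-H_0&\le c\sum_i\frac1{h_{0,i}}-n=\operatorname{Tr}\Sigma^\star-n=0.
\end{aligned}$$

The first two lines add up to $\Delta_{k+1}\le\Delta_k$. The last two show that $H_k\ge0$, so $\operatorname{Tr}S_k-n\ge\log\det S_k=\Delta_k+H_k\ge0$. □

**Theorem 1.** *Let $B=\lambda_{\max}(\Sigma^\star)\big(\operatorname{Tr}((\Sigma^\star)^{-1})-n\big)$. For all $k\ge0$, Tyler's iteration satisfies*

$$G(\Sigma_k)-G(\Sigma^\star)\le\frac{B}{k+1}\le\frac{4LCR^2}{k+2}.$$

*In particular, (3) holds.*

*Proof.* Summing Lemma 1 and using Lemma 2, we obtain

$$(k+1)\Delta_k\le\sum_{j=0}^k\Delta_j\le\frac{\operatorname{Tr}S_0-\operatorname{Tr}S_{k+1}}{b_0}\le\frac{\operatorname{Tr}S_0-n}{b_0}=B.$$

This is the first inequality. For the second it suffices to check that $B\le2LCR^2$.

Let $\sigma_1\ge\dots\ge\sigma_n=1/a_0$ be the eigenvalues of $\Sigma^\star$. They sum to $n$, so $a_0\ge1$ and $\sum_j\sigma_j(1/\sigma_j-1)=0$. Also $0\le\sigma_1-\sigma_j\le\sum_l(\sigma_l-\sigma_n)=n(1-1/a_0)$. Therefore

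$$B=\sum_{j=1}^n(\sigma_1-\sigma_j)\Big(\frac1{\sigma_j}-1\Big)\le n^2\Big(1-\frac1{a_0}\Big)(a_0-1)\le2n^2(a_0-1-\log a_0),$$

where the last step is $t\le\sinh t$ at $t=\log a_0$. Since $G$ is scale invariant, $a_0\Sigma^\star\in\mathcal L_0$. Hence $R^2\ge D_{\rm geo}(a_0\Sigma^\star,\Sigma^\star)^2=n\log^2a_0$, which gives $2LCR^2\ge2n^2(a_0-1-\log a_0)\ge B$. □

The improvement over (3) can be of order $n$. For example, if $\lambda_{\min}(\Sigma^\star)=1/2$ and $\lambda_{\max}(\Sigma^\star)\le2$, then $B\le2n$ while $4LCR^2>n^2$. A general starting point $\Sigma_0\succ0$ reduces to the identity on replacing each $x_i$ by $\Sigma_0^{-1/2}x_i$.

### 4.2 Analysis of Tyler's regularized fixed-point iteration

**Preliminaries.** Let $\alpha\in(0,1)$. We keep the definitions (7), now with $W=(\Sigma_\alpha^\star)^{-1/2}$ and $c=(1-\alpha)n/m$. Put $P=\alpha S_0$ and $\Delta_k=G_\alpha(\Sigma_k)-G_\alpha(\Sigma^\star_\alpha)$. In place of (8) we have

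$$\begin{gathered}
I=c\sum_iu_iu_i^T+P,\qquad S_{k+1}=c\sum_ih_{k,i}u_iu_i^T+P,\\
\Delta_k=\log\det S_k-H_k+\operatorname{Tr}\big(P(S_k^{-1}-I)\big).
\end{gathered}\tag{10}$$

Let $a$ and $b$ be the largest and smallest eigenvalues of $S_0$, so that $\kappa^\star=a/b$. The trace of the first identity gives $\operatorname{Tr}S_0=n$, whence $b\le1\le a$. If $bI\preceq S_k\preceq aI$, then every $h_{k,i}$ lies in $[b,a]$, and (10) gives $bI\preceq S_{k+1}\preceq aI$. With $\theta=\alpha/\kappa^\star\le b$, it follows that for all $k$,

$$\theta I\preceq S_k\preceq aI,\qquad P\succeq a\theta I.\tag{11}$$

**Convergence result.** We need one property of the nonnegative function $\ell(t)=t-1-\log t$.

**Lemma 3.** *For $s\in[\theta,a]$, we have $1+\theta\log s\ge s/a$ and $\ell(1+\theta\log s)\le a\theta^2\ell(s)/s$.*

*Proof.* The first claim is clear for $s\ge1$. For $s<1$, it follows from $1+\theta\log s\ge1+s\log s\ge s$. In the second claim, the right side minus the left side vanishes at $s=1$ and has derivative

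$$\frac{\theta^2\log s}{s}\Big(\frac as-\frac1{1+\theta\log s}\Big).$$

The bracket is nonnegative by the first claim, so the difference is smallest at $s=1$. □

**Theorem 2.** *For all $k\ge0$, the regularized iteration satisfies*

$$\Delta_{k+1}\le\Big(1-\frac{\alpha}{\kappa^\star}\Big)\Delta_k.$$

*Moreover $1-\alpha/\kappa^\star\le\beta$, so (4) holds.*

*Proof.* Write $S=S_k$, $h_i=h_{k,i}$ and $Z=I+\theta\log S$. The matrix $Z$ commutes with $S$ and is positive definite by (11) and Lemma 3. From $\log t\le t-1$,

$$H_k-H_{k+1}\le c\sum_ih_i\,u_i^T(S_{k+1}^{-1}-S^{-1})u_i=\operatorname{Tr}\big((S_{k+1}-P)(S_{k+1}^{-1}-S^{-1})\big).$$

Combine this with (10), and then apply (5) to $M=S_{k+1}(S^{-1}Z)$:

$$\begin{aligned}
\Delta_{k+1}-\Delta_k&\le\log\det(S_{k+1}S^{-1})+n-\operatorname{Tr}(S_{k+1}S^{-1})\\
&\le\theta\operatorname{Tr}(S_{k+1}S^{-1}\log S)-\log\det Z.
\end{aligned}\tag{12}$$

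Next, $\log t\le t-1$ gives $h_iS^{-1}\log(S/h_i)\preceq I-h_iS^{-1}$. Evaluating both quadratic forms at $u_i$ shows that $h_i\,u_i^T(S^{-1}\log S)u_i\le\log h_i$. Hence, by (10),

$$\begin{aligned}
\operatorname{Tr}(S_{k+1}S^{-1}\log S)&\le H_k+\operatorname{Tr}(PS^{-1}\log S)\\
&=-\Delta_k+\log\det S-\operatorname{Tr}\big(PS^{-1}\ell(S)\big).
\end{aligned}$$

Insert this into (12). Since $\theta\log\det S-\log\det Z=\operatorname{Tr}\ell(Z)$, $P\succeq a\theta I$ and $S^{-1}\ell(S)\succeq0$, we get

$$\Delta_{k+1}-(1-\theta)\Delta_k\le\operatorname{Tr}\big(\ell(Z)-a\theta^2S^{-1}\ell(S)\big)\le0.$$

The last step is Lemma 3 applied to each eigenvalue of $S$.

It remains to compare $1-\theta$ with $\beta$. Since $a\ge1$ and $e^t-1-t\ge t^2/2$ for $t\ge0$, we have $C_\alpha\ge1/4$.

- If $n(1-\alpha)\ge1/4$, then $8L_\alpha C_\alpha\ge1$, so $\beta\ge1-\theta$.
- Otherwise $\alpha>3/4$, and the positive semidefinite matrix $I-P$ has trace $n(1-\alpha)<1/4$. The eigenvalues of $P=\alpha S_0$ then lie in $[3/4,1]$, so $\kappa^\star\le4/3$. Thus $1-\theta\le7/16<1/2\le\beta$. □

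## 5 CONCLUSIONS

The global $O(1/k)$ rate of Tyler's iteration comes from a single potential, $\operatorname{Tr}((\Sigma^\star)^{-1}\Sigma_k)$. It never falls below $n$, and each step lowers it by at least $b_0$ times the current gap. This recovers Cederberg's theorem with a smaller constant, and the geodesic distance is needed only to compare the two constants. For the regularized iteration, the same coordinates and one scalar inequality give the contraction factor $1-\alpha/\kappa^\star$, which is never larger than his.
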